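# Stochastic Approximation with a Single Coin Toss in Arbitrary Bounded Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—Randomized algorithms of stochastic approximation overcome arbitrary noise by drawing a new trial perturbation at every step. We show that at a fixed confidence level almost none of this randomness is needed, provided that the additive noise is a bounded sequence fixed in advance. For strongly convex functions of smoothness $\gamma\ge2$ and any $N\ge2$, there are $N$ deterministic algorithms with $n$ measurements such that, whatever the function and the noise, all but at most one have squared error $O\big((\ln^{14}(nN)/n)^{(\gamma-1)/\gamma}\big)$. Thus one coin toss gives the optimal exponent with probability at least $1/2$. The one exception is unavoidable. With $O(\ln\ln n)$ tosses, the logarithmic factor can be removed at any fixed confidence level. The algorithms are not computationally efficient.

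## 1. INTRODUCTION

We start with the simplest problem in which randomization helps against noise. An experimenter wants to know the increment $a=f(x)-f(0)$. At each instant $t=1,\dots,n$, the function can be measured either at $0$ ($\Delta_t=0$) or at $x$ ($\Delta_t=1$), with the result

$$y_t=z_t+\Delta_ta,\qquad z_t=f(0)+v_t. \tag{1}$$

The noise $v_t$ is bounded and otherwise unknown. No deterministic rule is consistent, because the pairs $(a,z_t)$ and $(a+\delta,\,z_t-\delta\Delta_t)$ give the same observations. If the $\Delta_t$ are $n$ fair coin tosses, then $2n^{-1}\sum(2\Delta_t-1)y_t$ estimates $a$ with an error of order $n^{-1/2}$ for every noise sequence.

The same device underlies the randomized versions of the Kiefer–Wolfowitz procedure [1]. B.T. Polyak and A.B. Tsybakov [2] found that the best mean-square rate for functions of smoothness $\gamma$ is $n^{-(\gamma-1)/\gamma}$. J.C. Spall [3] used a simultaneous perturbation to save measurements. O.N. Granichin [4] and Polyak and Tsybakov [5] saw that a random perturbation makes it unnecessary for the noise to be centered. Granichin [6] obtained the optimal rate in "almost arbitrary" noise for a wide choice of perturbation distributions, the essential condition being that each new perturbation is independent of the noise. The dependence on dimension was sharpened in [7] and recently shown to be optimal [8, 9]. The methods that tolerate arbitrary noise in these works draw new random variables throughout the experiment. Deterministic perturbations have also been studied [10], but they need conditions on the noise, as (1) shows they must.

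This leaves a gap between no tosses and $n$ tosses. How many does the experimenter really need? We prove that, for bounded noise fixed in advance, the number needed for confidence $1-\delta$ is exactly $\lceil\log_2(1/\delta)\rceil$. It depends neither on $n$ nor on the dimension or smoothness, and it already gives the optimal rate up to a logarithmic factor.

The idea is to compute the perturbation from past observations. Noise aimed at one outcome of the toss is invisible to that outcome, but the other outcomes see it. To deceive two outcomes, the noise must also be deceptive in the hypothetical situations that they cannot exclude, then in the situations that cannot be excluded from those, and so on. We design the perturbation so that every such chain soon leaves the set of bounded noises. A separate argument shows that the exceptional outcomes do not accumulate over the iterations of an adaptive method.

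Related questions have been studied in other fields. For arbitrarily varying channels, the shared random key can be reduced to logarithmic length [11, 12], and the feedback scheme of [13] for individual noise sequences uses a key that grows with the block length. Online algorithms with a bounded number of random bits are called barely random [14]. We borrow three ideas:

- Making all players but one guess correctly, through a common order of preference, comes from hat puzzles [15].
- Lemma 2 adapts the growth of girth under iterated abelian covers of a graph (see [16]).
- Lemma 3 was suggested by the isoperimetry of lamplighter groups [17], and it uses random Cayley graphs [18].

## 2. FORMULATION OF THE PROBLEM AND BASIC ASSUMPTIONS

The experimenter chooses points $x_1,\dots,x_n\in\mathbb R^r$ one after another, observes

$$y_t=f(x_t)+v_t,\qquad |v_t|\le\sigma,$$

and forms an estimate $\widehat\theta_n$ of the minimizer $\theta^*$ of $f$. Fix $\gamma\ge2$, $A>\mu>0$, $M>0$ and $\sigma>0$, and put $\ell=\lceil\gamma\rceil-1$ and $\varkappa=(\gamma-1)/\gamma$. The class $\mathcal F$ consists of the functions satisfying the three conditions of [6] and a normalization.

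**(A.1)** $(x-\theta^*,\nabla f(x))\ge\mu\|x-\theta^*\|^2$ for all $x$.

**(A.2)** $\|\nabla f(x)-\nabla f(x')\|\le A\|x-x'\|$ for all $x,x'$.

**(A.3)** $f\in C^\ell$, and $f(x)$ differs from its Taylor polynomial of degree $\ell$ at $x'$ by at most $M\|x-x'\|^\gamma$. For $\gamma=2$, we take $M=A/2$.

**(A.4)** $\|\theta^*\|\le1$ and $|f(0)|\le1$.

*Formulation of the problem.* An *algorithm with $N$ branches* is a family of $N$ deterministic Borel algorithms. Before the experiment, a label $j\in\{1,\dots,N\}$ is drawn uniformly, and only branch $j$ is run. Thus $b$ coin tosses give $N=2^b$ branches. The goal is to make almost all branches accurate for every $f\in\mathcal F$ and every noise sequence.

The sequence $\{v_t\}$ may be chosen with full knowledge of $f$ and of all the branches, but it is the same for every label. Bounded random noise independent of the label is covered by conditioning. The model is narrower than that of [6]: the noise is bounded, it may not react to earlier measurement points, and $f$ has no uncontrolled random argument.

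The letters $c,C$ denote positive constants that may depend on $r,\gamma,\mu,A,M,\sigma$. In Lemmas 2 and 3 and in Theorem 2 they are absolute.

## 3. TRIAL PERTURBATION AND THE BASIC ALGORITHMS

### 3.1. The rule of highest rank

Let $W$ be a set with symmetric relations $\sim_1,\dots,\sim_N$, called *links*. A *chain with $g$ steps* is a sequence

$$w_0\sim_{j_1}w_1\sim_{j_2}\dots\sim_{j_g}w_g,\qquad j_i\ne j_{i+1}.$$

Its elements need not be distinct. For a threshold $\nu\ge0$, put $W_0=W$, and let $W_{i+1}$ consist of those $w\in W_i$ that are linked to elements of $W_i$ by more than $\nu$ different labels. If some $W_i$ is empty, define $\operatorname{rk}w=\max\{i:w\in W_i\}$. We take $\nu=1$ everywhere except in Lemma 3.

**Lemma 1.** (a) *If the rank is defined, then at most $\nu$ labels link a given $w$ to elements of rank at least $\operatorname{rk}w$.*

(b) *Let $\nu=1$, and suppose that there is no chain with $D$ steps. Then the rank is defined, and no chain with $g\ge2$ steps has both $\operatorname{rk}w_0\ge\operatorname{rk}w_1$ and $\operatorname{rk}w_g\ge\operatorname{rk}w_{g-1}$.*

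Each branch will choose, among all explanations of its observations, one of highest rank.

### 3.2. The trial perturbation

Consider the vector version of (1):

$$y_t=z_t+a^{(p_t)},\qquad |z_t|\le1,\quad a\in[-1,1]^m,\quad a^{(0)}=0. \tag{2}$$

A *plan* chooses each index $p_t\in\{0,\dots,m\}$ from the preceding observations. Given $N$ plans and $\varepsilon\in(0,1]$, write $z\sim_jz'$ if plan $j$ obtains the same observations from $(z,a)$ and from $(z',a')$ for some $a,a'$ with $\|a-a'\|_\infty\ge\varepsilon$.

**Lemma 2.** *Let $N\ge2$, and let $D=2^L$ be the least power of two with $D\ge200m\varepsilon^{-2}$. There are $N$ plans of a common length at most $Cm^3\varepsilon^{-2}\ln^4(2mN/\varepsilon)$ for which no chain has $D$ steps.*

The plans work in stages. In each stage, the perturbation is read from a fixed table whose address is the label together with rounded earlier observations.

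Let branch $j$ choose a pair $(z',a')$ that explains its observations and has the highest $\operatorname{rk}z'$. If its error is at least $\varepsilon$, then $z\sim_jz'$ and $\operatorname{rk}z'\ge\operatorname{rk}z$. By Lemma 1(a), we obtain:

**(∗)** *For every $z$, all branches but at most one estimate every $a$ with an error less than $\varepsilon$ in each coordinate.*

### 3.3. The algorithm

Applying (∗) once per iteration could lose a different branch each time, and with $N=2$ both could be lost after two iterations. We therefore proceed differently.

Let $\Omega$ be a domain containing $0$. Suppose that the units are chosen so that

$$|f(0)+v_t|\le1,\qquad |f(x)-f(0)|\le1\quad(x\in\Omega). \tag{3}$$

A *base method with parameters* $(P,\varepsilon_0,\rho)$, where $0<\varepsilon_0\le1$, is a deterministic method that asks successively for the increments $f(x)-f(0)$ at $P$ points of $\Omega$. Its output must lie within $\rho$ of $\theta^*(f)$ whenever all the answers have errors at most $\varepsilon_0$.

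Put $\varepsilon=\varepsilon_0/(2P+2)$ and allow only answers from $\varepsilon\mathbb Z\cap[-2,2]$. Denote by $X(b_1,\dots,b_d)$ the point requested after the answers $b_1,\dots,b_d$, and by $\mathcal X$ the finite set of all such points.

Partition $[-1,1]^{\mathcal X}$ by the grid of step $\varepsilon$. Let $\Phi$ be the union of the cells that contain the vector of increments of some function of the class. In each such cell fix one function, its *representative*, and let $\vartheta(\varphi)$ be $\theta^*$ of the representative of the cell containing $\varphi$.

A *state* is a pair $w=(\varphi,z)\in\Phi\times[-1,1]^n$. In this state, a measurement at $x\in\mathcal X$ gives $z_t+\varphi(x)$, and a reference measurement at $0$ gives $z_t$. Two states are *separated* if $\|\vartheta(\varphi)-\vartheta(\varphi')\|>2\rho$.

For a list $\mathcal T\subset\mathcal X$ and $s\in\{0,1\}$, an *$s$-record for $\varphi$* is a sequence of answers $b_1,\dots,b_d$, $0\le d\le P$, such that

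$$X(b_1,\dots,b_{i-1})\in\mathcal T,\qquad |b_i-\varphi(X(b_1,\dots,b_{i-1}))|\le(2d+s)\varepsilon,\qquad i=1,\dots,d.$$

The algorithm has $T$ rounds, where $T$ is specified in the Appendix. Every branch starts with the list $\mathcal T_1=\{X(\varnothing)\}$. In round $\tau$, branch $j$ does the following.

1. It runs plan $j$ of Lemma 2 with $m=T$ on the points of its list $\mathcal T_\tau$, repeating points if necessary.
2. It chooses a state $(\widehat\varphi,\widehat z)$ of highest rank among those that explain all its observations so far. The rank is taken for the *$\tau$-links*: two states are $\tau$-linked by $j$ if they give branch $j$ the same observations in rounds $1,\dots,\tau$, and $|\varphi-\varphi'|\ge\varepsilon$ at some point of its list $\mathcal T_\tau$.
3. Among the 1-records for $\widehat\varphi$ of length less than $P$, it takes a longest one, $b_1,\dots,b_d$, and sets $\mathcal T_{\tau+1}=\mathcal T_\tau\cup\{X(b_1,\dots,b_d)\}$.

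Finally, two states are *finally linked* by $j$ if they are separated and give branch $j$ the same observations in all rounds. The branch outputs $\vartheta(\widehat\varphi)$ for a state that explains its observations and has the highest rank for these links. The proofs show that all the ranks are defined.

All sets and relations used here are semialgebraic and finite-dimensional. By quantifier elimination and semialgebraic choice [19], every selection can be made semialgebraic, so the branches are Borel. On observations that have no explanation, they are defined by fixed default choices.

## 4. CONVERGENCE RATE

**Theorem 1.** *For all $n\ge2$ and $N\ge2$, there is an algorithm with $N$ branches and at most $n$ measurements with the following property. For every $f\in\mathcal F$ and every fixed sequence with $|v_t|\le\sigma$, all branches but at most one satisfy*

$$\|\widehat\theta_n-\theta^*\|^2\le C\left(\frac{\ln^{14}(nN)}{n}\right)^{\varkappa}.$$

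This follows from a general statement that uses neither convexity nor smoothness.

**Theorem 2.** *Consider any class of functions on $\Omega$ and any functional $\theta^*(f)\in\mathbb R^r$ that has a base method with parameters $(P,\varepsilon_0,\rho)$. For every $N\ge2$, the algorithm of Section 3.3 makes at most*

$$CP^6\varepsilon_0^{-2}\ln^8(2PN/\varepsilon_0)$$

*measurements. For every function of the class and every fixed noise sequence satisfying (3), all its branches but at most one have an error at most $4\rho$.*

A very slowly growing number of tosses removes the logarithm from Theorem 1.

**Theorem 3.** *For every $\delta\in(0,1)$ and all sufficiently large $n$, there is an algorithm with at most $n$ measurements and at most $32\log_2\ln n+2$ coin tosses such that, for every $f\in\mathcal F$ and every fixed sequence with $|v_t|\le\sigma$,*

$$\mathrm P\left\{\|\widehat\theta_n-\theta^*\|^2\le C(\delta n)^{-\varkappa}\right\}\ge1-\delta.$$

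The next theorem shows what cannot be improved. Its part (b) is the bound of [2], adapted to bounded noise.

**Theorem 4.** *In each of the following cases, there are $f\in\mathcal F$ and a fixed sequence with $|v_t|\le\sigma$ having the stated property.*

(a) *For any algorithm with $N$ branches and any $n$, at least one branch has an error at least $c$.*

(b) *For any algorithm with $n$ measurements and unlimited randomization, $\mathrm P\{\|\widehat\theta_n-\theta^*\|^2\le cn^{-\varkappa}\}\le2/5$.*

(c) *For any $N$ branches that run indefinitely and any sequence $\rho_n\to0$, every branch has $\|\widehat\theta_n-\theta^*\|>\rho_n$ for infinitely many $n$.*

By Theorems 1 and 4(a), the least number of tosses with which the error can be made uniformly small with confidence $1-\delta$ is exactly $\lceil\log_2(1/\delta)\rceil$. By Theorem 4(b), further tosses cannot improve the exponent when $\delta\le1/2$.

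The horizon need not be known. Restarting the algorithm on blocks of doubling length, always with the same label, gives the bound of Theorem 1 at every $n$. The exceptional branch may then change with $n$, and Theorem 4(c) shows that this cannot be prevented.

## 5. EXAMPLE

Return to problem (1) with $|z_t|\le1$ and $|a|\le1$. By Lemma 2 and (∗), all of $N$ suitable branches but one estimate $a$ to within $C\ln^2(nN)/\sqrt n$.

It is essential here that the perturbation depends on the observations. Suppose instead that the label selects one of $N$ sequences $\Delta^1,\dots,\Delta^N\in\{0,1\}^n$ prepared in advance, as a seeded pseudorandom generator would. Take independent $\xi_k$, uniform on $[-1/N,1/N]$, and put

$$z=\sum_k\xi_k\Delta^k,\qquad a=-\sum_k\xi_k.$$

Branch $j$ observes $\sum_k\xi_k(\Delta^k-\Delta^j)$, which does not involve $\xi_j$. Hence its estimate is within $1/(2N^2)$ of $a$ with probability at most $1/(2N)$. For some realization, therefore, *all* $N$ branches err by more than $1/(2N^2)$, however large $n$ is. With one toss, prepared perturbations can both be made to err by more than $1/8$, whereas one of the two feedback perturbations always attains nearly the rate $n^{-1/2}$.

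## 6. CONCLUSIONS

Against bounded noise that does not react to the experiment, the necessary amount of randomization is determined by the confidence level alone. Feedback from the observations to the trial perturbation replaces the rest.

The result concerns measurements and random bits, not computation. The tables are large and are obtained by an existence argument, and the ranks are expensive to evaluate. We have not tried to minimize the power of the logarithm or the dependence on dimension. It remains open whether the algorithms can be made efficient, and whether a bounded number of tosses can give the order $n^{-\varkappa}$ with no additional factor.

## APPENDIX

**Proof of Lemma 1.** If $\operatorname{rk}w=i$, then $w\notin W_{i+1}$, which is statement (a).

Let $\nu=1$. From any element of $W_{i+1}$ one can step into $W_i$ while avoiding any one prescribed label. An element of $W_D$ would thus start a chain with $D$ steps, so $W_D$ is empty.

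If a chain had the two inequalities in (b), we could take an element of least rank among $w_1,\dots,w_{g-1}$. Both its neighbors would have at least its rank, and they are linked to it by different labels. This contradicts (a). ∎

**Proof of Lemma 2.** We use two standard facts.

- On $\mathbb R^d$, any $h$ affine functions have at most $(2h+1)^d$ sign patterns.
- If the $\xi_i$ are independent fair bits and at least $k$ of the numbers $\delta_i$ have modulus at least $\varepsilon$, then $\sum\xi_i\delta_i$ lies in a given half-open interval of length $\varepsilon$ with probability at most $k^{-1/2}$ (the Littlewood–Offord inequality of Erdős [20]).

Put

$$q_l=10ml^22^l,\qquad U=Nmq_{L+1}^2/\varepsilon,\qquad B=\lceil2(L+1)\log_2(8U)\rceil,\qquad \eta=\varepsilon2^{-B}.$$

*The plans.* Let $\Lambda=\{0,2^{-B},\dots,1-2^{-B}\}^m$. Given $\lambda\in\Lambda$, make $mB$ measurements indexed by $(p,b)$. In measurement $(p,b)$, use the index $p$ if the $b$th binary digit of $\lambda^{(p)}$ is one, and the index $0$ otherwise. Summing the results with weights $2^{-b}$ gives a *compound measurement*

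$$Y=Z+(\lambda,a),\qquad |Y|\le2m,$$

where $Z$ is a linear function of $z$ that does not depend on $\lambda$.

The initial *key* of plan $j$ is $k_1=j$. Stage $l=1,\dots,L$ consists of $q_l$ compound measurements. Their vectors $\lambda$ are the rows of a matrix $H_l(k_l)\in\Lambda^{q_l}$, where $H_l$ is a table to be chosen. The result and the next key are

$$Y_l=Z_l+H_l(k_l)a,\qquad k_{l+1}=(k_l,\lfloor Y_l/\eta\rfloor).$$

In the last stage, a table gives a string $H_{L+1}(k_{L+1})$ of $Bq_{L+1}$ bits. For each $p=1,\dots,m$, the plan makes $Bq_{L+1}$ ordinary measurements, using $p$ at the ones of this string and $0$ at the zeros. The total length is at most $2mBq_{L+1}$, which satisfies the stated bound.

*Counting chains.* An *$l$-chain* consists of noises $z^0,\dots,z^g$, labels $j_i\ne j_{i+1}$, and vectors $a_i,a_i'\in[-1,1]^m$ with $\delta_i=a_i-a_i'$ and $\|\delta_i\|_\infty\ge\varepsilon$. We require that plan $j_i$ obtain the same observations from $(z^{i-1},a_i)$ and $(z^i,a_i')$ in all stages before $l$. Step $i$ then has a well-defined key $k_l^i$, and the notion depends only on $H_1,\dots,H_{l-1}$. At each stage $u<l$,

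$$Y_u^i=Z_u^{i-1}+H_u(k_u^i)a_i=Z_u^i+H_u(k_u^i)a_i',\qquad Z_u^i=Z_u^{i-1}+H_u(k_u^i)\delta_i. \tag{4}$$

For $l\le L+1$, divide the $l$-chains with $g\le2^l+1$ steps into classes. Two chains are in the same class if they have the same $g$ and the same keys $k_l^1,\dots,k_l^g$, and each coordinate of each $a_i,a_i'$ falls in the same interval of a fixed grid of step $\eta/(2mg)$.

Put $R=2^BU$. There are at most $R$ values of $g$, at most $R^g$ sequences of labels, and at most $R^{2mg}$ choices of intervals. Suppose the keys $k_u^1,\dots,k_u^g$ are given. By (4), the vectors $Y_u^1,\dots,Y_u^g$ are then linear functions of the $q_u+2mg$ real parameters $Z_u^0,a_i,a_i'$. Their roundings are determined by the signs of at most $5gq_um/\eta$ affine functions. So the next keys have at most $R^{q_u+2mg}$ possible values.

The number of classes is therefore at most $R$ raised to the power

$$\sum_{u<l}q_u+2mgl+g+1\le m2^l\big(10(l-1)^2+5l\big)\le q_l\left(1-\frac1{2l}\right).$$

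By the choice of $B$,

$$\text{the number of classes is at most }(2^B/8)^{q_l}. \tag{5}$$

*Choice of $H_1,\dots,H_L$.* We choose the tables successively so that, for $l=1,\dots,L+1$,

$$k_l^i\ne k_l^{i'}\quad\text{in every $l$-chain whenever }0<|i-i'|\le2^{l-1}. \tag{6}$$

For $l=1$, this holds because adjacent labels differ. Assume (6) for some $l\le L$, and draw the entries of $H_l$ independently and uniformly. For an $l$-chain with $3\le g\le2^l+1$ steps, put

$$F=H_l(k_l^g)a_g-H_l(k_l^1)a_1'+\sum_{i=2}^{g-1}H_l(k_l^i)\delta_i.$$

By (6), the key of the middle step $i=\lceil g/2\rceil$ differs from all the other keys of the chain. Condition on all table entries except one column of $H_l(k_l^i)$, chosen so that the corresponding coordinate of $\delta_i$ has modulus at least $\varepsilon$. The $q_l$ coordinates of $F$ are then independent. Each is uniform on $2^B$ points spaced at least $\eta$ apart. Hence

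$$\mathrm P\{\|F\|_\infty<2\eta\}\le(4\cdot2^{-B})^{q_l}.$$

Fix one chain in each class. By (5), some table $H_l$ gives $\|F\|_\infty\ge2\eta$ for all of these chains. Within a class, $F$ varies by at most $\eta$ in each coordinate. So $\|F\|_\infty\ge\eta$ for every $l$-chain with $3\le g\le2^l+1$ steps.

If such a chain is also an $(l+1)$-chain, then $F=Y_l^g-Y_l^1$ by (4), and therefore $k_{l+1}^g\ne k_{l+1}^1$. Applying this to subchains gives (6) for $l+1$ at the distances $2,\dots,2^l$. At distance one, the labels differ.

*Choice of $H_{L+1}$.* By (6), all keys in an $(L+1)$-chain with $D$ steps are distinct. Fix one such chain in each class. For it, choose $p$ such that $|\delta_i^{(p)}|\ge\varepsilon$ for at least $D/m$ indices $i$. Draw the bits of $H_{L+1}$ independently and uniformly. The sums

$$S_t=\sum_{i=1}^DH_{L+1}(k_{L+1}^i)_t\,\delta_i^{(p)},\qquad t=1,\dots,Bq_{L+1},$$

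are independent. The segment $[-3,3]$ is covered by at most $7/\varepsilon$ half-open intervals of length $\varepsilon$, so

$$\mathrm P\{|S_t|\le3\}\le\frac7\varepsilon\sqrt{\frac mD}\le\frac12.$$

By (5), some table gives $\max_t|S_t|>3$ for all the chosen chains. Within a class, $S_t$ varies by at most one. Thus every $(L+1)$-chain with $D$ steps has $|S_t|>2$ for some $p$ and $t$.

If the observations also agreed in the last stage, this $S_t$ would be a coordinate of $z^D-z^0$. That is impossible, since both noises lie in the unit cube. ∎

**Proof of Theorem 2.** Take $T=\lceil C_0P\ln(P/\varepsilon)\rceil$, and let $D=2^L$ be given by Lemma 2 with $m=T$. Since $D<400T\varepsilon^{-2}$, a large enough absolute constant $C_0$ gives

$$T\ge2P(L+1)+1.$$

The number of measurements is at most $CT^4\varepsilon^{-2}\ln^4(2TN/\varepsilon)$, which gives the stated bound.

A chain of $\tau$-links, restricted to the noise of round $\tau$, is a chain in the sense of Lemma 2. It therefore has fewer than $D$ steps, and the ranks used in the rounds are defined.

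Let $d_\tau(w,j)$ be the greatest length of a 0-record for $\varphi$ in the list $\mathcal T_\tau$ that branch $j$ has in the state $w=(\varphi,z)$. It is nondecreasing in $\tau$. Call $(w,j)$ *open at $\tau$* if $d_\tau(w,j)<P$. We need two facts.

(i) *Let $w,w'$ be separated and give branch $j$ the same observations through round $\tau$. If they are not $\tau$-linked by $j$, then both $(w,j)$ and $(w',j)$ are open at $\tau$.*

Indeed, $|\varphi-\varphi'|<\varepsilon$ on $\mathcal T_\tau$. A 0-record of length $P$ for either vector would have errors at most $(2P+2)\varepsilon=\varepsilon_0$ for both representatives. The output of the base method on this record would be within $\rho$ of both $\vartheta(\varphi)$ and $\vartheta(\varphi')$, contrary to separation.

(ii) *Let $(w,j)$ be open at $\tau$. If the state chosen by branch $j$ in round $\tau$ is not $\tau$-linked to $w$ by $j$, then $d_{\tau+1}(w,j)>d_\tau(w,j)$.*

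Here $|\varphi-\widehat\varphi|<\varepsilon$ on $\mathcal T_\tau$, so every 0-record for $\varphi$ is a 1-record for $\widehat\varphi$. The record taken in item 3 thus has length $d\ge d_\tau(w,j)$. Its errors for $\varphi$ are at most $(2d+2)\varepsilon$. Appending the rounded value of $\varphi$ at the new point gives a 0-record of length $d+1$.

Now define an *obstruction at $\tau$* to be a sequence

$$j_0,\ w_0,\ j_1,\ w_1,\ \dots,\ j_g,\ w_g,\ j_{g+1},\qquad g\ge0,$$

with the following properties:

- consecutive labels differ;
- for $1\le i\le g$, the states $w_{i-1},w_i$ are separated and $\tau$-linked by $j_i$;
- the two *ends* $(w_0,j_0)$ and $(w_g,j_{g+1})$ are open at $\tau$.

Its *size* is $g+1$, which is at most $D$.

For any obstruction at $\tau$, the quantity $d_\tau$ increases in round $\tau$ at one of the ends. Otherwise, by (ii), the state chosen at each end would be $\tau$-linked to that end by the end's label. It would also have at least the rank of that end, by the rule of choice. Attaching these two states would give a chain forbidden by Lemma 1(b).

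We claim that an obstruction at $\tau>2P$ yields an obstruction at $\tau-2P$ of at most half its size. Suppose first that all its steps are $(\tau-2P)$-links. Since the lists only grow, it is then an obstruction at each of $\tau-2P,\dots,\tau$. The sum of the values of $d$ at its two ends increases by at least $2P$ over this period. This is impossible, because both ends are open at $\tau$.

Hence some steps are not $(\tau-2P)$-links. Cut the sequence at all such steps, using the label of each cut step as an end label of the two adjacent pieces. By (i), every piece is an obstruction at $\tau-2P$. There are at least two pieces, and their sizes sum to the original size. This proves the claim.

Applying the claim $L+1$ times to an obstruction at $T$ would give one of size at most $1/2$. So there is no obstruction at $T$.

Consider a chain of final links. If two of its steps were not $T$-links, then by (i) the part between two successive such steps would be an obstruction at $T$. So at most one step is not a $T$-link, and the chain has fewer than $2D$ steps. By Lemma 1, the final rank is defined, and all branches but at most one choose a state that is not separated from the true state $(\varphi,z)$. Their outputs lie within $2\rho$ of $\vartheta(\varphi)$.

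Finally, answering the base method with the lower corner of the cell of $\varphi$ is admissible both for $f$ and for the representative. Hence $\|\vartheta(\varphi)-\theta^*(f)\|\le2\rho$, and the total error is at most $4\rho$. ∎

**Proof of Theorem 1.** Let $\Omega$ be the ball of radius $\ell+1$. By (A.2) and (A.4), dividing the observations by a constant ensures (3). We keep the same notation for the rescaled class.

Choose weights $\beta_0,\dots,\beta_\ell$ such that $\sum_k\beta_k\pi(k)=\pi'(0)$ for all polynomials $\pi$ of degree at most $\ell$. Let $\|x\|\le1$ and $h\le1$. Suppose that the increments at the points $x+khe_i$, $0\le k\le\ell$, $1\le i\le r$, are known as numbers $b_{ik}$ with errors at most $h^\gamma$. By (A.3), the vector with coordinates $G^{(i)}=h^{-1}\sum_k\beta_kb_{ik}$ satisfies $\|G-\nabla f(x)\|\le Ch^{\gamma-1}$.

Let $x^+$ be the projection of $x-\mu A^{-2}G$ on the unit ball. Conditions (A.1) and (A.2) give

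$$\|x^+-\theta^*\|\le\omega\|x-\theta^*\|+C_1h^{\gamma-1},\qquad \omega=\sqrt{1-\mu^2/A^2}<1. \tag{7}$$

Put $\varepsilon_0^2=C'\ln^{14}(nN)/n$ with a large constant $C'$. If $\varepsilon_0>1$, output zero. Otherwise, take $h=\varepsilon_0^{1/\gamma}$ and make $\lceil C\ln n\rceil$ steps (7) from the origin. This is a base method with $P\le C\ln n$ and $\rho=Ch^{\gamma-1}$. For $C'$ large enough, the algorithm of Theorem 2 makes at most $n$ measurements. Its squared error is at most $16\rho^2\le C\varepsilon_0^{2\varkappa}$ for all branches but one. ∎

Theorem 3 needs one more lemma.

**Lemma 3.** *Consider problem (2) with $m=1$. Let $n$ exceed an absolute constant, let $0<\varepsilon\le1$, and let $N=Q^2$, where $Q$ is an integer with $\ln^{16}n\le Q\le\ln^{17}n$. There are $N$ branches with at most $n$ measurements such that, for every $z$, all but at most $1+CN/(n\varepsilon^2)$ of them estimate every $a$ with an error less than $\varepsilon$.*

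**Proof.** We may assume that $n\varepsilon^2\ge1$. By (∗), the first $n/2$ measurements give an estimate with error less than $\varepsilon_1=C\ln^2n/\sqrt n$ for all branches but one. If $\varepsilon\ge\varepsilon_1$, we are done. Otherwise, each branch subtracts its estimate from all later measurements with index $1$. It remains to treat the problem with $|a|\le\varepsilon_1$, and we define the links for this range of $a$.

*The plans.* Choose a power of two $n'\in(n/8,n/4]$ and a prime $p\in(n'/2,n')$. Put

$$K=\lceil2\varepsilon_1/\varepsilon\rceil+2\le C\ln^2n,\qquad \alpha=\frac{16}{p\varepsilon^2}\ge c\ln^{-4}n.$$

By Hoeffding's inequality, there are $s_1,\dots,s_Q\in\mathbb Z_p$ on which every nontrivial character has a mean of modulus at most $\lambda$, where $\lambda^2=CQ^{-1}\ln n\le C\ln^{-15}n$. For $V\subset\mathbb Z_p$ and $k\not\equiv0$, Parseval's identity gives

$$\sum_{u\in\mathbb Z_p}\left(\frac{\#\{i:u+ks_i\in V\}}Q-\frac{|V|}p\right)^2\le\lambda^2|V|. \tag{8}$$

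In particular, each value occurs among the $s_i$ at most $Q(\lambda+1/p)$ times.

Number the remaining measurements from one. For $t\le Q$, let $\kappa_t\in\{0,\dots,K-1\}$ be the residue of $\lfloor z_t/\varepsilon\rfloor$ modulo $K$, and put $u(z)=\sum_{t\le Q}\kappa_ts_t\in\mathbb Z_p$.

The labels are pairs $(i,i')$. In the first $Q$ measurements, branch $(i,i')$ uses the index $1$ only at time $i$. It can therefore compute its *color*

$$e=u(z)-\kappa_is_i+s_{i'}.$$

Let $h_e$, $e\in\mathbb Z_p$, be distinct rows of a Hadamard matrix of order $n'$, all orthogonal to the constant vector. In the next $n'$ measurements, the branch uses the indices $(1+h_e)/2$.

Write $\bar z$ for the noise in these $n'$ measurements, and put $\zeta_e=2(\bar z,h_e)/n'$. Then $\sum_e\zeta_e^2\le4$, so the set $S(z)=\{e:|\zeta_e|\ge\varepsilon/2\}$ has at most $\alpha p$ elements.

A link with label $(i,i')$ and color $e$ changes $u(z)$ by $ks_i$ for some $1\le|k|<K$. It changes $\zeta_e$ by at least $\varepsilon$ and leaves the other coefficients unchanged. Thus it removes at most one element from $S(z)$, and it adds one if $e\notin S(z)$.

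*Exceptional positions.* For $V\subset\mathbb Z_p$, let $\Gamma(V)$ be the set of $u$ for which more than $\alpha Q$ indices $i$ satisfy $u+ks_i\in V$ for some $1\le|k|\le K$. Suppose that $|V|\le\alpha p/(4K)$. For each $u\in\Gamma(V)$, the bracket in (8) exceeds $\alpha/(4K)$ for some $k$. Hence, for large $n$,

$$|\Gamma(V)|\le32K^3\lambda^2\alpha^{-2}|V|\le|V|/2. \tag{9}$$

Fix $z$, and let $E$ be the set of $u$ such that $u+s_{i'}\in S(z)$ for more than $2\alpha Q$ indices $i'$. By (8), $|E|\le\lambda^2p/\alpha\le\alpha p/(8K)$.

Iterate the monotone map $V\mapsto E\cup\Gamma(V)$, starting from $E$. By (9), this leads to a set $V_0\supset E$ with $\Gamma(V_0)\subset V_0$ and $|V_0|\le2|E|$. Put $V_{t+1}=\Gamma(V_t)$ and $t_0=\lceil\log_2p\rceil+1$. By (9) again, $V_{t_0}$ is empty.

*The rank is defined.* Take the threshold $\nu=4\alpha N$ in Section 3.1, and let $z\in W_I$ with $I\ge2t_0+1$. We follow links into $W_{I-1},W_{I-2},\dots$, having more than $4\alpha N$ labels available at each step.

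From a position $u\notin V_{t+1}$, at most $\alpha N$ labels can lead into $V_t$. So in $t_0$ steps we can reach a position outside $V_0$.

We then make $t_0+1$ further steps. At each of them, with current position $u\notin V_0$, we exclude three groups of labels:

- those with $u+ks_i\in V_0$ for some $|k|\le K$, of which there are at most $\alpha N$;
- those of the remaining labels whose color is in the initial set $S(z)$, of which there are at most $2\alpha N$, because for them $u-\kappa_is_i\notin E$;
- those whose color has already been used on this path, of which there are at most $2t_0(\lambda+1/p)N\le\alpha N$.

Some label remains. Its link keeps the position outside $V_0$ and adds an element to the current set $S$.

The whole path thus removes at most $t_0$ elements from $S$ and adds at least $t_0+1$. Since $|S|\le p$, this cannot be repeated $p+1$ times. Therefore $W_{(2t_0+1)(p+1)}$ is empty. By Lemma 1(a), the rule of highest rank fails for at most $4\alpha N\le CN/(n\varepsilon^2)$ labels. ∎

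**Proof of Theorem 3.** Let $Q$ be the least power of two with $Q\ge\ln^{16}n$, and let $N=Q^2$. This needs at most $32\log_2\ln n+2$ tosses. In the notation of (7), put

$$R_k=\left(\frac{1+\omega}2\right)^k,\qquad h_k=(c_1R_k)^{1/(\gamma-1)},\qquad c_1=\min\left\{1,\frac{1-\omega}{2C_1}\right\}.$$

Let $k^*$ be the last $k$ with $h_k^{2\gamma}\ge C_2/(\delta n)$, where $C_2\ge1$ is a large constant. For large $n$ it exists, and $k^*\le C\ln n$.

Starting from the origin, make the steps (7) with $h=h_0,\dots,h_{k^*}$. In step $k$, estimate each of the $r(\ell+1)$ increments by Lemma 3, with accuracy $h_k^\gamma$ and with

$$n_k=\lfloor c_2nh_{k^*}/h_k\rfloor$$

measurements. For a small constant $c_2$, the total is at most $n$. For large $n$ we have $\sqrt n\le n_k\le n$, so $Q$ is admissible in every block.

If all these estimates are accurate, induction in (7) bounds the final error by $R_{k^*+1}$, and $R_{k^*+1}^2\le C(\delta n)^{-\varkappa}$. The exceptional labels in Lemma 3 depend only on the noise, so it does not matter that different branches measure at different points. The fraction of labels that are exceptional in some block is at most

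$$C\sum_{k\le k^*}\left(\frac1N+\frac1{n_kh_k^{2\gamma}}\right)\le\frac{C\ln n}N+\frac C{nh_{k^*}^{2\gamma}}.$$

The second term is at most $\delta/2$ if $C_2$ is large, and the first is at most $\delta/2$ if $n$ is large. ∎

**Proof of Theorem 4.** Let $\psi$ be a smooth function with compact support such that $\psi(x)=x^{(1)}$ on the unit ball. For $0<h\le1$, put

$$f_s(x)=\frac{\mu+A}4\|x\|^2+sc_0h^\gamma\psi(x/h),\qquad s=-1,0,1.$$

For a small constant $c_0$, these functions belong to $\mathcal F$ and satisfy $|f_s-f_0|\le Cc_0h^\gamma\le\sigma$. Their minimizers are $-2sc_0h^{\gamma-1}e_1/(\mu+A)$.

(a) Take $h=1$, and let $x_t$ be the points used by branch 1 on $f_0$ without noise. This branch obtains the same observations from $f_1$ with the noise $v_t=f_0(x_t)-f_1(x_t)$. In one of the two cases its error is at least $c_0/(\mu+A)$.

(b) Take $h=n^{-1/(2\gamma)}$ and independent $v_t$ with the density $\sigma^{-1}\cos^2(\pi u/(2\sigma))$ on $[-\sigma,\sigma]$. The square root of this density is Lipschitz and has compact support. So its Hellinger affinity with a shift by $\xi$ is at least $1-C\xi^2$.

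Fix the random choices of the algorithm and integrate out the observations in reverse order. The laws of the observations under $f_0$ and $f_{\pm1}$ then have affinity at least $(1-Cc_0^2/n)^n$. For small $c_0$, their total variation distance is at most $1/10$.

For small $c$, the three events $\|\widehat\theta_n-\theta^*(f_s)\|^2\le cn^{-\varkappa}$ are disjoint. Their probabilities under the respective $f_s$ therefore sum to at most $6/5$, and one of them is at most $2/5$. The same bound holds for some realization of the noise.

(c) Start with $f=f_0$, $v=0$ and $n_0=0$. At stage $k=1,2,\dots$, consider the branch $j\equiv k\pmod N$, and let $x_t$ be its measurement points for the current pair $(f,v)$.

Choose a small smooth function $\chi$ with compact support such that $\nabla\chi(\theta^*(f))\ne0$ and $\chi$ vanishes at all points used by any branch up to time $n_{k-1}$. A linear function vanishing at $\theta^*(f)$, multiplied by a narrow cutoff, will do.

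The pairs $(f,v_t)$ and $(f+\chi,\,v_t-\chi(x_t))$ give every branch the same observations up to time $n_{k-1}$. They give branch $j$ the same observations at all times, and their minimizers differ. Since $\rho_n\to0$, for one of the two pairs branch $j$ errs by more than $\rho_{n_k}$ at some time $n_k>n_{k-1}$. Keep that pair.

Take the successive functions $\chi$ so small in $C^{\ell+2}$ that the limit function lies in $\mathcal F$, the limit noise is bounded by $\sigma$, and the later displacements of the minimizer preserve each strict inequality already obtained. Later stages do not change the observations up to time $n_k$. Hence, for the limit pair, every branch fails infinitely often. ∎

## REFERENCES

1. Kiefer, J. and Wolfowitz, J., Stochastic Estimation of the Maximum of a Regression Function, *Ann. Math. Statist.*, 1952, vol. 23, pp. 462–466.
2. Polyak, B.T. and Tsybakov, A.B., Optimal Order of Accuracy of Search Algorithms in Stochastic Optimization, *Probl. Inform. Transm.*, 1990, vol. 26, no. 2, pp. 126–133.
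3. Spall, J.C., Multivariate Stochastic Approximation Using a Simultaneous Perturbation Gradient Approximation, *IEEE Trans. Autom. Control*, 1992, vol. 37, pp. 332–341.
4. Granichin, O.N., Stochastic Approximation with Input Perturbation in Dependent Observation Noise, *Vestn. LGU*, 1989, vol. 1, no. 4, pp. 27–31.
5. Polyak, B.T. and Tsybakov, A.B., On Stochastic Approximation with Arbitrary Noise (the KW Case), *Adv. Sov. Math.*, 1992, vol. 12, pp. 107–113.
6. Granichin, O.N., Optimal Convergence Rate of the Randomized Algorithms of Stochastic Approximation in Arbitrary Noise, *Autom. Remote Control*, 2003, vol. 64, no. 2, pp. 252–262.
7. Akhavan, A., Chzhen, E., Pontil, M., and Tsybakov, A.B., Gradient-Free Optimization of Highly Smooth Functions: Improved Analysis and a New Algorithm, *J. Mach. Learn. Res.*, 2024, vol. 25, no. 370, pp. 1–50.
8. Zhang, H., Wu, W., Zhang, C., et al., Sharp Minimax Rates for Highly Smooth Strongly Convex Zeroth-Order Optimization, arXiv:2610.00276, 2026.
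9. Loginov, T., Dvinskikh, D., Tupitsa, N., et al., Minimax Oracle Call Complexity, Rounds and Admissible Noise in Zeroth-Order Optimization of Highly Smooth Functions, arXiv:2610.05517, 2026.
10. Xiong, X., Wang, I.-J., and Fu, M.C., Randomized-Direction Stochastic Approximation Algorithms Using Deterministic Sequences, *Proc. Winter Simulation Conf.*, 2002.
11. Ahlswede, R., Elimination of Correlation in Random Codes for Arbitrarily Varying Channels, *Z. Wahrsch. Verw. Gebiete*, 1978, vol. 44, pp. 159–175.
12. Langberg, M., Private Codes or Succinct Random Codes That Are (Almost) Perfect, *Proc. 45th IEEE Symp. Found. Comput. Sci.*, 2004, pp. 325–334.
13. Shayevitz, O. and Feder, M., Achieving the Empirical Capacity Using Feedback, Part I: Memoryless Additive Models, arXiv:0808.4135, 2008.
14. Reingold, N., Westbrook, J., and Sleator, D.D., Randomized Competitive Algorithms for the List Update Problem, *Algorithmica*, 1994, vol. 11, pp. 15–32.
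15. Hardin, C.S. and Taylor, A.D., *The Mathematics of Coordinated Inference*, Cham: Springer, 2013.
16. Arzhantseva, G., Guentner, E., and Špakula, J., Coarse Non-Amenability and Coarse Embeddings, *Geom. Funct. Anal.*, 2012, vol. 22, pp. 22–36.
17. Erschler, A., On Isoperimetric Profiles of Finitely Generated Groups, *Geom. Dedicata*, 2003, vol. 100, pp. 157–171.
18. Alon, N. and Roichman, Y., Random Cayley Graphs and Expanders, *Random Struct. Algorithms*, 1994, vol. 5, pp. 271–284.
19. van den Dries, L., *Tame Topology and O-minimal Structures*, Cambridge: Cambridge Univ. Press, 1998.
20. Erdős, P., On a Lemma of Littlewood and Offord, *Bull. Amer. Math. Soc.*, 1945, vol. 51, pp. 898–902.
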